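\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Curse of Multiagents Is Unavoidable for Normal-Form\\ Correlated Equilibria in Decentralized Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a correlated equilibrium in Aumann's sense can be learned efficiently in a general-sum Markov game. In such a \emph{normal-form} correlated equilibrium (NFCE), every agent receives its whole policy before play begins. Polynomially many samples suffice in one-shot games, and V-learning achieves the same for weaker equilibrium notions in Markov games. We prove that no such result holds for NFCE. In the standard decentralized model, where an agent observes the states and its own actions and rewards, learning an $\epsilon$-approximate NFCE with $N$ agents takes $2^{\Omega(\sqrt N)}$ episodes. This holds with two states, and with the horizon, the number of actions and $1/\epsilon$ all polynomial in $N$. The bound is unconditional. It applies to centralized learners with a generative model, and it allows any distribution over history-dependent policies as the output. The closest earlier hardness results restrict the output to be sparse or independent across states. Our proof builds a game in which every approximate NFCE makes the agents disclose their future actions, one after another. We also show that the obstacle is fragile: if $O(\log(HSA/\epsilon))$ fresh public random bits are shown at each step, then $\widetilde O(H^6S^2A^2/\epsilon^2)$ episodes suffice, where $H$ is the horizon, $S$ is the number of states, and $A$ is the size of the largest individual action space.
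\end{abstract}

\section{Introduction}\label{sec:intro}
A Markov game with $N$ agents and $A$ actions per agent has $A^N$ joint actions. A learning algorithm that must try a sizable share of them is useless beyond a handful of agents. Avoiding this \emph{curse of multiagents} is a central goal of the theory of multi-agent reinforcement learning (MARL).

In one-shot games the curse is unavoidable for Nash equilibria \citep{babichenko2016,rubinstein2016}, but two classical results avoid it by allowing correlation. Agents with small external regret approach a coarse correlated equilibrium (CCE). Agents with small swap regret approach a correlated equilibrium in the sense of \citet{aumann1974}, again within polynomially many rounds \citep{hart2000,blum2007}. \citet{mao2021} asked whether the first result has a counterpart in Markov games. They gave a positive answer using V-learning, as did \citet{jin2021} and \citet{song2022}.

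The second result has been carried over only in a weakened form. The correlated equilibria that MARL algorithms learn rely on a device that stays active during play and releases each recommendation at the moment it is needed. If the coordination has to end before the episode starts, then each agent must hold enough information to compute all of its future actions, and it can inspect them before its first move. The equilibrium notion that survives such inspection is Aumann's own, applied to the game whose strategies are policies. It is called a \emph{normal-form correlated equilibrium} (NFCE). Its complexity in Markov games is a question that goes back to \citet{papadimitriou2008}, and the best known algorithm with polynomial dependence on the accuracy is exponential in $N$ \citep{anagnostides2026a}. We therefore ask: Can an NFCE of a Markov game be learned from a number of samples polynomial in the number of agents?

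A negative answer faces three obstacles. First, a correlated equilibrium of any single stage is easy to learn, so the hardness must come from the interaction between stages. Second, a learner may output any distribution over policies, with exponentially large support and arbitrary dependence across states. Third, the recommended policies may depend on the history. They can then punish an agent for acting on its information, or use past observations as fresh randomness, and either device defeats the natural ways of extracting that information.

We overcome these obstacles and answer the question in the negative, in the decentralized model of \citet{mao2021}.

\textbf{Contributions.} 1) We prove that learning an $\epsilon$-approximate NFCE requires $2^{\Omega(\sqrt N)}$ samples, in two-state games with $H,A,1/\epsilon\le \mathrm{poly}(N)$ (Theorem~\ref{thm:main}). We make no complexity assumption and no assumption on the form of the output. As a consequence, no learning dynamics achieve small swap regret within polynomially many episodes, even if all agents follow them and may communicate during training. To our knowledge, this is the first superpolynomial separation between the sample complexities of CCE and NFCE in Markov games. 2) Our main tool is a \emph{disclosure game}. In every approximate NFCE of this game, the agents announce their final actions truthfully and in a prescribed order (Lemma~\ref{lem:disclose}). The same tool shows that sampling from an NFCE of a succinct game is cryptographically hard. 3) We show that logarithmically many fresh public random bits per step, or sufficiently diffuse transitions, restore polynomial sample complexity (Theorem~\ref{thm:beacon}). A signal that affects no reward and no transition can thus change the complexity from $2^{\Omega(\sqrt N)}$ to polynomial.

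\textbf{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:games} constructs the hard games. Section~\ref{sec:analysis} proves the lower bound and the complementary upper bound. Section~\ref{sec:search} analyzes a search problem on which the lower bound rests. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
Centralized algorithms learn a Nash equilibrium, and hence an NFCE, with sample complexity proportional to the number of joint actions \citep{liu2021}. V-learning removes this dependence for CCE \citep{mao2021,jin2021,song2022}, and the last two works also treat correlated equilibria with step-by-step recommendations. Later algorithms output Markov policies \citep{daskalakis2023,cui2023,wang2023} or optimize the dependence on the horizon given a generative model \citep{li2022}. None of these polynomial guarantees covers an agent that sees its entire policy in advance.

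The closest work is \citet{anagnostides2026a}. They compute an $\epsilon$-approximate NFCE in time $S(AH/\epsilon)^{O(N)}$, and they prove PPAD-hardness for many agents when the recommendations are required to be independent across states. Their agents observe past joint actions, whereas ours observe their own actions and rewards; Remark~\ref{rem:monitoring} relates the two models. We build on their observation that an early choice can expose what an agent knows about a later stage. Our bound is statistical, and it needs no independence.

Other lower bounds also depend on a restriction that we do not impose. \citet{foster2023} prove computational and statistical hardness of CCE given as sparse mixtures of product policies. Like them, we use rewards to carry information about actions. \citet{anagnostides2026b} prove PPAD-hardness and exponential query bounds for correlated equilibria of concave games under a prescribed bound on the support, and \citet{cheval2026} prove PPAD-hardness for extensive-form games under a quadratic bound on the support. The query bounds of \citet{hart2018} concern exact equilibria or deterministic algorithms. In extensive-form games, swap regret can be minimized at a cost exponential in $1/\epsilon$ \citep{dagan2024,peng2024}. A superpolynomial cost is necessary against an adversary \citep{daskalakis2024}, but that result does not apply to self-play.

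Our construction borrows two further ideas. The final stage is an imitation game \citep{mclennan2005,babichenko2016} for a damped map $(1-\delta)y+\delta f(y)$, a combination that also appears in \citet{anagnostides2026b}. The map $f$ stores checkpoints along a long path, as in the pebbling argument of \citet{bennett1989} and its use for Nash equilibria by \citet{abbott2004} and \citet{bitansky2015}.

\section{Preliminaries}\label{sec:prelim}
An episodic Markov game has $N$ agents, a horizon $H$, a set $\mc S$ of $S$ states, and an action set $\mc A^i$ of size at most $A$ for each agent $i$. Play starts from a fixed state $s_1$. At step $h$, the agents see $s_h$ and simultaneously choose actions, which form a joint action $a_h$. Agent $i$ then privately receives the deterministic reward $r^i_h(s_h,a_h)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s_h,a_h)$.

We use the decentralized information structure of \citet{mao2021}. The \emph{local history} of agent $i$ at step $h$ consists of the states $s_1,\dots,s_h$ and its own earlier actions and rewards. A \emph{pure policy} $\pi^i\in\Pi^i$ maps local histories to actions. We only consider finite families of games, so finitely many local histories occur and $\Pi^i$ is finite. For $\pi=(\pi^i,\pi^{-i})\in\Pi=\prod_i\Pi^i$, let $V^i(\pi)$ be the expected total reward of agent $i$.

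\begin{definition}\label{def:nfce}
($\epsilon$-approximate NFCE). A distribution $\mu\in\Delta(\Pi)$ is an $\epsilon$-approximate normal-form correlated equilibrium if, for every agent $i$ and every map $\phi:\Pi^i\to\Pi^i$,
\[
\ee_{\pi\sim\mu}\left[V^i(\phi(\pi^i),\pi^{-i})-V^i(\pi)\right]\le\epsilon .
\]
\end{definition}

Restricting $\phi$ to constant maps gives the definition of a CCE. Definition~\ref{def:nfce} covers every scheme in which the agents receive signals before the episode and then act on their own. Indeed, an agent can toss its private coins in advance, and its signal and coins then determine a pure policy that it knows. If no agent can gain more than $\epsilon$ by deviating from the scheme, the law of these policies is an $\epsilon$-approximate NFCE. The following weaker notion is the one known to be learnable.

\begin{definition}\label{def:mce}
($\epsilon$-approximate Markov CE). Let $\sigma_h(\cdot\mid s)$ be a distribution over joint actions for each $(h,s)$. At step $h$, a joint action is drawn from $\sigma_h(\cdot\mid s_h)$, and each agent is told its own component. We call $\sigma$ an $\epsilon$-approximate Markov correlated equilibrium if no agent $i$ can gain more than $\epsilon$ by playing $\psi_h(s_h,a_h^i)$ in place of $a_h^i$, for any maps $\psi_1,\dots,\psi_H$.
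\end{definition}

An example from \citet{anagnostides2026a}, rescaled, shows the difference. Agent 1 may take a reward of $5/8$ and stop, or enter a coordination game whose two pure equilibria pay it $1$ and $1/2$. Entering and then choosing between these equilibria with a fair coin is a Markov CE, worth $3/4$ to agent 1. It is not an NFCE: if agent 1 sees in advance that the worse equilibrium has been chosen, it stops.

A \emph{learner} knows a family of games, but not which member it faces. It has unlimited computation and controls all agents. One \emph{sample} is either a full episode, with all actions and rewards observed, or a query $(h,s,a)$ that returns all rewards and the whole vector $P_h(\cdot\mid s,a)$. In the end the learner outputs some $\mu\in\Delta(\Pi)$, in any representation. A lower bound for such learners also holds for decentralized ones.

\section{The Disclosure Game}\label{sec:games}
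In this section we construct the hard games. We first define a map $f$ that hides a secret, and then a Markov game whose equilibria must find it. Fix positive integers $m$ and $k$, and let $n=mk$.

\textbf{Nested keys.} A \emph{node} is a binary string of length at most $m-1$, so the nodes form a binary tree of size $2^m-1$. Each node $v$ has a \emph{key} $z(v)\in\{0,1\}^k$. Split a vector $y\in[0,1]^n$ into consecutive blocks $y^{(1)},\dots,y^{(m)}\in[0,1]^k$, one for each \emph{level}. The vector selects a path in the tree: for $c=1,\dots,m$, define
\begin{equation}\label{eq:path}
v_c(y)=u_1(y)\cdots u_{c-1}(y),\qquad
d_c(y)=\big\|y^{(c)}-z(v_c(y))\big\|_\infty,\qquad
u_c(y)=\ind\{d_c(y)\le 1/8\}.
\end{equation}
Note that $v_c(y)$ depends only on the first $c-1$ blocks. We call level $c$ \emph{active} at $y$ if $d_c(y)\le1/4$, or if $u_l(y)=1$ for all $l>c$. In particular, level $m$ is always active. Define $f:[0,1]^n\to[0,1]^n$ blockwise by
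\begin{equation}\label{eq:f}
f(y)^{(c)}=\begin{cases} z(v_c(y)) & \text{if level $c$ is active at $y$},\\ y^{(c)} & \text{otherwise.}\end{cases}
\end{equation}
We call $y$ \emph{complete} if $u_1(y)=\dots=u_m(y)=1$. Informally, to learn the key of a level one must first match the keys of all later levels. Using that key then changes the path, so the later levels must be solved again. Each level therefore doubles the work of finding a complete vector.

\textbf{The game.} Set
\begin{equation}\label{eq:params}
\gamma=\frac{1}{2^{16}n},\qquad \delta=\gamma^2,\qquad M=\frac{2}{\gamma^{6}},\qquad \kappa=\frac{\gamma^6}{24n},\qquad \epsilon_0=\kappa^4 .
\end{equation}
The game $\mc G(z)$ has $N=2n$ agents, arranged in $n$ pairs. Pair $i$ consists of \emph{bidder} $i$ and \emph{reporter} $i$, and is responsible for coordinate $i$ of $y$. Every agent has the action set $\{0,1/M,\dots,1\}$. The horizon is $H=n+1$. There are two states, $\on$ and $\off$. The game starts in $\on$, and $\off$ is absorbing. All rewards not listed below are zero.

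\begin{enumerate}
\item \emph{State $\on$, step $i\le n$.} Only the action $b_i$ of bidder $i$ and the action $\rho_i$ of reporter $i$ matter. Bidder $i$ receives $\kappa(1-b_i^2)/2$. Both agents of every pair $j>i$ receive $\rho_i$. The state moves to $\off$ with probability
\[
p_i=\kappa(1-b_i)+\kappa^2\big(1-(\rho_i-b_i)^2\big).
\]
\item \emph{State $\off$, step $i+1$, for $1\le i\le n$.} Reporter $i$ receives $1$.
\item \emph{State $\on$, step $H$.} Let $x_i$ and $y_i$ be the actions of bidder $i$ and reporter $i$, and let $t_i=(1-\delta)y_i+\delta f_i(y)$. These two agents receive, respectively,
\[
R_i=(1-\kappa)y_i+\kappa\big(1-(x_i-t_i)^2\big)\qquad\text{and}\qquad \kappa^3\big(1-(y_i-x_i)^2\big).
\]
\end{enumerate}
All rewards lie in $[0,1]$, and the keys enter only through the rewards at $(H,\on)$.

The last step makes the two members of a pair imitate each other, with a slight pull toward $f_i(y)$. Bidder $i$ holds a claim worth about $y_i$ at the end of the episode. At step $i$ it can trade a small part of this claim for an immediate reward, at prices that make its best bid a forecast of $y_i$. Reporter $i$ is paid for predicting the bid, and its report is passed to the later pairs.

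Two features of the design deal with history-dependent policies. First, nobody else observes a bid while the state remains $\on$, so bids cannot be punished. Reports are observed, but a reporter has almost nothing at stake after its own step. Second, reports travel only forward. A pair learns nothing after its own step, so its final actions are already determined when it reports.

\section{Theoretical Analyses}\label{sec:analysis}
We now show that every $\epsilon_0$-approximate NFCE of $\mc G(z)$ plays a complete vector with high probability, and we derive the lower bound from this. We then show that public randomness removes the difficulty.

Fix any keys $z$ and any $\epsilon_0$-approximate NFCE $\mu$ of $\mc G(z)$. A profile $\pi\in\Pi$ determines the actions $b,\rho,x,y\in[0,1]^n$ that are taken if the state remains $\on$ throughout. We treat these as random variables under $\pi\sim\mu$, and write $\|X\|=(\ee X^2)^{1/2}$. They can be computed from $\pi$ without knowing the keys.

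We say that a random variable is \emph{available} to an agent of pair $i$ if it is a function of that agent's policy and of $\rho_{<i}=(\rho_1,\dots,\rho_{i-1})$. While the state is $\on$, the agent's first $i-1$ rewards are $\rho_{<i}$, and its rewards at steps $i,\dots,n$ are determined by its own actions. Hence $b_i$ and $x_i$ are available to bidder $i$, and $\rho_i$ and $y_i$ are available to reporter $i$. Moreover, a map $\phi$ in Definition~\ref{def:nfce} can replace either of an agent's two relevant actions by any available action, while keeping the other one fixed. Our first lemma says that each of the four actions is a nearly optimal forecast.

\begin{lemma}\label{lem:forecast}
Fix $i\in[n]$. Let $X$ be available to bidder $i$ and $Y$ be available to reporter $i$, both with values in $[0,1]$. Then
\begin{align}
\|x_i-t_i\|^2&\le\|X-t_i\|^2+\gamma^6, & \|y_i-x_i\|^2&\le\|Y-x_i\|^2+\gamma^6,\label{eq:final}\\
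\|b_i-y_i\|^2&\le\|X-y_i\|^2+\gamma^6, & \|\rho_i-b_i\|^2&\le\|Y-b_i\|^2+\gamma^6.\label{eq:early}
\end{align}
\end{lemma}
\begin{proof}
Rounding $X$ or $Y$ to the nearest action changes each squared error by at most $1/M=\gamma^6/2$. We may therefore assume that $X$ and $Y$ are actions, and prove the inequalities with $12n\kappa=\gamma^6/2$ in place of $\gamma^6$.

Let $q_h=\prod_{j<h}(1-p_j)$ be the probability, given $\pi$, that the state is $\on$ at step $h$. Since $0\le p_j\le2\kappa$, every product of distinct factors $1-p_j$ lies in $[1-2n\kappa,1]$. The values of bidder $i$ and reporter $i$ are
\begin{align*}
V^{\mathrm{bid}}&=\sum_{j<i}q_j\rho_j+q_i\,\kappa(1-b_i^2)/2+q_HR_i,\\
V^{\mathrm{rep}}&=\sum_{j<i}q_j\rho_j+(1-q_i)+q_ip_i+q_H\,\kappa^3\big(1-(y_i-x_i)^2\big).
\end{align*}
In each case below, $D\in[-1,1]$ denotes the old squared error minus the new one. We must show that $\ee D\le 12n\kappa$.

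\emph{Replacing $x_i$ by $X$.} The target $t_i$ depends only on $y$, so the gain is $q_H\kappa D$. Hence $\ee D\le\epsilon_0/\kappa+2n\kappa\le3n\kappa$.

\emph{Replacing $y_i$ by $Y$.} The gain is $q_H\kappa^3D$. Hence $\ee D\le\epsilon_0/\kappa^3+2n\kappa\le3n\kappa$.

\emph{Replacing $\rho_i$ by $Y$.} This leaves the earlier steps and the simultaneous bid $b_i$ unchanged. Later pairs may react arbitrarily, but they affect only the last term of $V^{\mathrm{rep}}$, which lies in $[0,\kappa^3]$. The gain is thus at least $q_i\kappa^2D-\kappa^3$. Hence $\ee D\le\epsilon_0/\kappa^2+\kappa+2n\kappa\le4n\kappa$.

\emph{Replacing $b_i$ by $X$.} While the state is $\on$, no other agent's local history depends on $b_i$. So all other relevant actions are unchanged, and so is $R_i$. The probability $p_i$ decreases by $\kappa(X-b_i)+\kappa^2e$ for some $e\in[-1,1]$. With $q'=\prod_{j\ne i}(1-p_j)$, the gain divided by $\kappa$ equals
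\[
q_i\,\frac{b_i^2-X^2}{2}+q'\,(X-b_i+\kappa e)\,R_i .
\]
Since $|R_i-y_i|\le\kappa$, this differs by at most $n\kappa+(2n\kappa+\kappa)+\kappa\le5n\kappa$ from
\[
\frac{b_i^2-X^2}{2}+(X-b_i)y_i=\frac{(b_i-y_i)^2-(X-y_i)^2}{2}=\frac D2 .
\]
Hence $\ee D\le2\epsilon_0/\kappa+10n\kappa\le12n\kappa$.
\end{proof}

The next lemma is the core of the argument. It says that the reports are accurate, and that $f$ cannot pull $y_i$ systematically toward any point that can be computed from the earlier reports. The proof uses no property of $f$ other than its range.

\begin{lemma}\label{lem:disclose}
For every $i\in[n]$, we have $\|\rho_i-y_i\|\le7\gamma$. Moreover, for every event $F$ and every random variable $\zeta\in[0,1]$ that are determined by $\rho_{<i}$,
\begin{equation}\label{eq:balance}
\ee\big[\ind_F\,(\zeta-y_i)\,(f_i(y)-y_i)\big]\le4\gamma .
\end{equation}
\end{lemma}
\begin{proof}
The variable $X=x_i-\gamma^3\ind_F(x_i-\zeta)$ lies in $[0,1]$ and is available to bidder $i$. It satisfies
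\[
(x_i-t_i)^2-(X-t_i)^2\ge2\gamma^3\,\ind_F(x_i-\zeta)(x_i-t_i)-\gamma^6 .
\]
The first inequality in \eqref{eq:final} then gives $\ee[\ind_F(x_i-\zeta)(x_i-t_i)]\le\gamma^3$. In the same way, the second gives $\ee[\ind_F(y_i-\zeta)(y_i-x_i)]\le\gamma^3$. Let $g=f_i(y)-y_i\in[-1,1]$, so that $t_i=y_i+\delta g$. Adding the two bounds yields
\begin{equation}\label{eq:sum}
\ee\big[\ind_F(x_i-y_i)^2\big]+\delta\,\ee\big[\ind_F(\zeta-x_i)g\big]\le2\gamma^3 .
\end{equation}
Taking $F$ to be the sure event, we get $\|x_i-y_i\|^2\le\delta+2\gamma^3$, and so $\|x_i-y_i\|\le2\gamma$. For general $F$, dropping the first term of \eqref{eq:sum} gives $\ee[\ind_F(\zeta-x_i)g]\le2\gamma$. Replacing $x_i$ by $y_i$ in this expectation costs at most $\|x_i-y_i\|\le 2\gamma$, which proves \eqref{eq:balance}.

Finally, apply \eqref{eq:early} with $X=x_i$ and $Y=y_i$. We obtain $\|b_i-y_i\|\le\|x_i-y_i\|+\gamma^3\le3\gamma$, and then $\|\rho_i-b_i\|\le\|y_i-b_i\|+\gamma^3\le4\gamma$. The triangle inequality gives $\|\rho_i-y_i\|\le7\gamma$.
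\end{proof}

We now apply this to the nested keys. The bound on the error of a report does not depend on whether the earlier levels behave as intended. For this reason the errors of the levels add up instead of multiplying, and an inverse-polynomial accuracy is enough.

\begin{lemma}\label{lem:complete}
Under $\mu$, the vector $y$ is complete with probability at least $0.92$.
\end{lemma}
\begin{proof}
Let $E$ be the event that $\|\rho-y\|_\infty<1/32$. By Lemma~\ref{lem:disclose} and Markov's inequality, $E$ fails with probability at most $n\cdot32^2\cdot49\gamma^2\le\gamma$.

Apply the definitions in \eqref{eq:path} to the vector $\rho$ as well. For $c\in[m]$, let $F_c$ be the event that $d_l(\rho)\notin[1/16,3/16]$ for all $l<c$. We claim that
\begin{equation}\label{eq:samepath}
v_c(\rho)=v_c(y)\quad\text{on }E\cap F_c .
\end{equation}
Indeed, both paths start at the root. If $v_l(\rho)=v_l(y)$ for some $l<c$, then $|d_l(\rho)-d_l(y)|<1/32$. Since $d_l(\rho)$ is more than $1/16$ away from $1/8$, it follows that $u_l(\rho)=u_l(y)$.

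Let $i$ be a coordinate in block $c$, and let $\zeta_i$ be the corresponding coordinate of the key $z(v_c(\rho))$. Both $F_c$ and $\zeta_i$ are determined by the first $c-1$ blocks of $\rho$, so \eqref{eq:balance} applies. By \eqref{eq:f} and \eqref{eq:samepath}, on $E\cap F_c$ the integrand in \eqref{eq:balance} equals $(\zeta_i-y_i)^2$ if level $c$ is active at $y$, and $0$ otherwise. Outside $E$ it is at least $-1$. Therefore,
\[
\ee\big[\ind_{E\cap F_c}\,\ind\{c\text{ is active at }y\}\,(\zeta_i-y_i)^2\big]\le5\gamma .
\]
We apply Markov's inequality and a union bound over the $n$ coordinates. With probability at least $1-\gamma-32^2\cdot5n\gamma\ge0.92$, the event $E$ holds and, for every $c\in[m]$,
\begin{equation}\label{eq:good}
F_c\text{ holds and level $c$ is active at $y$}\quad\Longrightarrow\quad d_c(y)<1/32 .
\end{equation}

Fix such an outcome. We show by induction that every $F_c$ holds. The event $F_1$ is sure. Suppose that $F_c$ holds for some $c<m$. By \eqref{eq:samepath}, $|d_c(\rho)-d_c(y)|<1/32$. If $d_c(y)>1/4$, then $d_c(\rho)>3/16$. Otherwise level $c$ is active, so \eqref{eq:good} gives $d_c(y)<1/32$ and $d_c(\rho)<1/16$. In both cases $F_{c+1}$ holds.

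Suppose that $y$ is not complete, and let $c$ be the last level with $u_c(y)=0$. This level is active, so \eqref{eq:good} gives $u_c(y)=1$, a contradiction.
\end{proof}

It remains to show that complete vectors are hard to find. This is a statement about $f$ alone, and we prove it as Theorem~\ref{thm:search} in Section~\ref{sec:search}. Together with Lemma~\ref{lem:complete}, it gives our main result.

\begin{theorem}\label{thm:main}
Let $m\ge4$ and $N=4m^2$. There is a finite family of $N$-agent Markov games with $S=2$, $H=N/2+1$ and $A=O(N^6)$, and an accuracy $\epsilon_0=\Theta(N^{-28})$, with the following property. For every learner that uses at most $2^{\sqrt N/2}-2$ samples, there is a game in the family on which its output is an $\epsilon_0$-approximate NFCE with probability less than $1/3$.
\end{theorem}
\begin{proof}
Take the games $\mc G(z)$ with $k=2m$. Then $N=2n=4m^2$, and the sizes follow from \eqref{eq:params}. Draw the keys independently and uniformly. Let $\beta$ be the probability, over the keys and the run of the learner, that its output $\mu$ is an $\epsilon_0$-approximate NFCE.

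An episode visits $(H,\on)$ at most once, so each sample can be simulated with at most one evaluation of $f$. After the learner stops, draw $\pi\sim\mu$ and compute its vector $y$, which takes no further evaluation. By Lemma~\ref{lem:complete}, this procedure finds a complete vector with probability at least $0.92\beta$, using at most $2^m-2$ evaluations. Theorem~\ref{thm:search} gives $0.92\beta\le m2^{-m}\le1/4$. Hence $\beta<1/3$, and the same bound holds for some fixed choice of the keys.
\end{proof}

Other values of $N$ are covered by adding agents with a single action. The proof also applies when the output is a sampling procedure with access to the game, provided that the samples it uses to produce one profile are counted. Applying the theorem to the empirical distribution of play rules out a counterpart of the theorems of \citet{hart2000} and \citet{blum2007} with a polynomial rate.

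\begin{corollary}\label{cor:swap}
(No efficient swap regret minimization in self-play). Let any joint learning rule play profiles $\pi_1,\dots,\pi_K\in\Pi$ in $K\le2^{\sqrt N/2}-2$ episodes. On some game of Theorem~\ref{thm:main}, with probability more than $2/3$,
\[
\max_{i}\max_{\phi:\Pi^i\to\Pi^i}\ \sum_{j=1}^K\Big(V^i(\phi(\pi_j^i),\pi_j^{-i})-V^i(\pi_j)\Big)>\epsilon_0K .
\]
\end{corollary}

\begin{remark}\label{rem:monitoring}
Giving a deviating agent more information can only shrink the set of equilibria. Theorem~\ref{thm:main} therefore remains true when deviations may use all past joint actions, as in \citet{anagnostides2026a}, as long as the recommended policies use only local histories. This covers arbitrary distributions over Markov policies. It does not cover recommended policies that depend on the other agents' past actions.
\end{remark}

The disclosure game works because each agent knows which entry of its policy will be used at the last step. We now show that once this knowledge is removed, an NFCE is no harder to learn than a Markov CE. The idea of letting a public draw select one of many prepared recommendations is familiar from work on replacing mediators \citep{forges1988,dodis2000}.

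A \emph{beacon} with $L$ values shows all agents an independent uniform $\ell_h\in[L]$ at the start of each step $h$. The case $L=1$ is the original game. Given a Markov CE $\sigma$, a dealer draws, before the episode, an independent joint action from $\sigma_h(\cdot\mid s)$ for every triple $(h,s,\ell)$. Each agent receives the table of its own components, and at step $h$ it plays the entry $(h,s_h,\ell_h)$. Let $\mu_{\sigma,L}$ be the law of these policies, and let
\[
\omega=\max_{h<H,\,s,\,a}\ \sum_{s'}P_h(s'\mid s,a)^2\le1 .
\]

\begin{theorem}\label{thm:beacon}
If $\sigma$ is an $\epsilon$-approximate Markov CE, then $\mu_{\sigma,L}$ is an $\epsilon'$-approximate NFCE of the game with a beacon of $L$ values, where
\[
\epsilon'=\epsilon+H^2\sqrt{2\omega\log(2SA^2)/L}.
\]
This holds even if a deviating agent observes all past joint actions.
\end{theorem}
\begin{proof}
Fix an agent $i$. Let $\bar r_h(s,a,b)$ and $\bar P_h(\cdot\mid s,a,b)$ be its expected reward and the transition law when it plays $b$ and the other actions are drawn from $\sigma_h(\cdot\mid s)$ conditioned on $a^i=a$. Here $a$ ranges over recommendations of positive probability. By convexity, $\sum_{s'}\bar P_h(s'\mid s,a,b)^2\le\omega$ for $h<H$. Set $W_{H+1}=0$ and
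\[
W_h(s,a)=\max_b\Big\{\bar r_h(s,a,b)+\sum_{s'}\bar P_h(s'\mid s,a,b)W_{h+1}(s')\Big\},\qquad W_h(s)=\ee_{a\sim\sigma^i_h(\cdot\mid s)}W_h(s,a).
\]
Then $W_1(s_1)$ is the best value of a deviation in Definition~\ref{def:mce}.

Now condition on the table $\theta=(\theta_h(s,\ell))$ of agent $i$. The other agents' entries remain independent across triples, and the entries for step $h$ are not used before step $h$. So agent $i$ faces a Markov decision process on pairs $(s,\ell)$, with rewards $\bar r_h(s,\theta_h(s,\ell),b)$ and transition probabilities $\bar P_h(s'\mid s,\theta_h(s,\ell),b)/L$. Let $W^\theta_h(s,\ell)$ be its optimal value, and define
\[
\Delta_h=\max_{s,a,b}\ \bigg|\sum_{s',\ell'}\frac{\bar P_h(s'\mid s,a,b)}{L}\Big(W_{h+1}\big(s',\theta_{h+1}(s',\ell')\big)-W_{h+1}(s')\Big)\bigg|\qquad(h<H).
\]
Comparing the two Bellman recursions backward from $h=H$ shows that
\[
\big|W^\theta_1(s_1,\ell)-W_1(s_1,\theta_1(s_1,\ell))\big|\le\sum_{h<H}\Delta_h .
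\]
Each sum in the definition of $\Delta_h$ has independent centered terms. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $H^2\omega/(4L)$. The maximum is over at most $SA^2$ sums, so $\ee\Delta_h\le H\sqrt{\omega\log(2SA^2)/(2L)}$. Averaging over $\theta$ and $\ell_1$, the best deviation in Definition~\ref{def:nfce} has value at most $W_1(s_1)+\sum_{h<H}\ee\Delta_h$.

Obedient play uses a fresh entry at every step, so it has exactly the value of $\sigma$. This value is at least $W_1(s_1)-\epsilon$, and the claim follows.
\end{proof}

\citet{cui2023} give an algorithm that, with high probability, learns an $\epsilon$-approximate Markov CE of any tabular Markov game in $\widetilde O(H^6S^2A^2/\epsilon^2)$ episodes. Running it with accuracy $\epsilon/2$, and ignoring the beacon during training, gives the following.

\begin{corollary}\label{cor:beacon}
(Sample complexity with public randomness). If $L\ge8\omega H^4\log(2SA^2)/\epsilon^2$, then with high probability an $\epsilon$-approximate NFCE of the game with a beacon of $L$ values can be learned in $\widetilde O(H^6S^2A^2/\epsilon^2)$ episodes. In particular, $O(\log(HSA/\epsilon))$ public bits per step always suffice, and no beacon is needed when $\omega\le\epsilon^2/(8H^4\log(2SA^2))$.
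\end{corollary}

For the games of Theorem~\ref{thm:main}, a beacon of $O(\log N)$ bits per step thus lowers the sample complexity from $2^{\Omega(\sqrt N)}$ to $\mathrm{poly}(N)$. The timing of these bits is essential, since Definition~\ref{def:nfce} already permits unlimited shared randomness before the episode.

\section{Searching for Nested Keys}\label{sec:search}
In this section we supply the query bound used in the proof of Theorem~\ref{thm:main}. Order the nodes so that each node $v$ comes after all nodes that begin with $v0$ and before all nodes that begin with $v1$. The \emph{rank} of a node is its position in this order. The node $0^{m-1}$ has rank $1$, and the node $1^{m-1}$ has rank $2^m-1$. We will see that the keys can only be discovered in this order, one per evaluation.

\begin{theorem}\label{thm:search}
Let $k=2m$, and let the keys be independent and uniform. Any randomized algorithm that evaluates $f$ at no more than $2^m-2$ points outputs a complete vector with probability at most $m2^{-m}$.
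\end{theorem}
\begin{proof}
We may assume that the algorithm makes exactly $2^m-2$ queries, and we treat its output as query number $2^m-1$. At query $t$, call a node \emph{known} if its rank is less than $t$. We define a simulation that answers query $t$ using only the keys of rank at most $t$.

Given the query $y$, the simulation builds a path $\tilde u_1\cdots\tilde u_m$, with nodes $\tilde v_c=\tilde u_1\cdots\tilde u_{c-1}$. At a known node it computes the distance and the bit as in \eqref{eq:path}. At an unknown node it presumes that the distance exceeds $1/4$, and sets the bit to $0$. It then answers according to \eqref{eq:f}, using this path and these distances.

The answer needs the key of an unknown node $\tilde v_c$ only if $\tilde u_l=1$ for all $l>c$. In that case Lemma~\ref{lem:pred} below shows that $\tilde v_c$ has rank $1$, or is the immediate successor of a node on the path whose bit is $1$. A node whose bit is $1$ is known. So $\tilde v_c$ has rank at most $t$, as required.

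Run the algorithm against the simulation. Query $t$ and its simulated path depend only on the algorithm's coins and on the keys of rank less than $t$. Call the query \emph{lucky} if $\|y^{(c)}-z(\tilde v_c)\|_\infty\le1/4$ for some unknown node $\tilde v_c$ on its path. At most one binary vector lies within distance $1/4$ of $y^{(c)}$, and the unknown keys are uniform and independent of the query and its path. Hence each query is lucky with probability at most $m2^{-k}$. Some query is lucky with probability at most $2^m\cdot m2^{-k}=m2^{-m}$.

If no query is lucky, then every simulated path and answer is correct, and the simulated run coincides with the real one. At the last query the node $1^{m-1}$ is still unknown, so the path is not $1^m$. The output is then not complete.
\end{proof}

The proof used the following property of the order.

\begin{lemma}\label{lem:pred}
Let $u\in\{0,1\}^m$ and $v_l=u_1\cdots u_{l-1}$. Suppose that $u_c=0$ and that $u_l=1$ for all $l>c$. Then $v_c$ has rank $1$, or its immediate predecessor is $v_l$ for some $l$ with $u_l=1$.
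\end{lemma}
\begin{proof}
If $c<m$, the predecessor of $v_c$ is the last node that begins with $v_c0$. This node is $v_c01^{m-c-1}=v_m$, and $u_m=1$. If $c=m$ and $v_m=0^{m-1}$, then $v_m$ has rank $1$. Otherwise $c=m$, and we let $l$ be the last index with $u_l=1$. Then $v_m=v_l10\cdots0$ is the first node that begins with $v_l1$, so its predecessor is $v_l$.
\end{proof}

Lemma~\ref{lem:complete} holds for all choices of $m$, $k$ and the keys, so we also obtain computational hardness when the game is fully known. An instance of \emph{Sink-of-Verifiable-Line} consists of a string $w_1\in\{0,1\}^k$, an integer $T\le2^k$, and circuits $\mathsf{Next}$ and $\mathsf{Check}$. Let $w_{t+1}=\mathsf{Next}(w_t)$. It is promised that, for $t\le T$, $\mathsf{Check}(w,t)=1$ exactly when $w=w_t$. The task is to find $w_T$. \citet{bitansky2015} showed that this problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

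\begin{corollary}\label{cor:svl}
Suppose that a randomized algorithm, given $\epsilon$ and a two-state Markov game whose rewards and transitions are specified by circuits, outputs policy circuits whose joint law is an $\epsilon$-approximate NFCE. If it runs in time polynomial in $N$, $H$, $A$, $1/\epsilon$ and the size of the input circuits, then Sink-of-Verifiable-Line can be solved in randomized polynomial time.
\end{corollary}
\begin{proof}
Let $m=k+1$, and give the node of rank $t$ the key $w_{\min\{t,T\}}$. We claim that $f$ is computable in polynomial time. Process the levels in order. At level $c$, round $y^{(c)}$ to a nearest binary vector and test it with $\mathsf{Check}$. This decides whether $d_c(y)\le1/4$. If so, it also yields the key and the bit $u_c(y)$; if not, $u_c(y)=0$. It remains to find the key of an active level with $d_c(y)>1/4$. By Lemma~\ref{lem:pred}, this key is $w_1$, or the key of the preceding node has been recovered from $y$. In the latter case, at most one call to $\mathsf{Next}$ gives the key.

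Thus $\mc G(z)$ has circuits of polynomial size, which can be built in polynomial time. Draw one profile from an $\epsilon_0$-approximate NFCE, and compute its vector $y$. By Lemma~\ref{lem:complete}, $y$ is complete with probability at least $0.92$, and then $y^{(m)}$ rounds to $z(1^{m-1})=w_T$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that the efficient learnability of correlated equilibria does not extend from one-shot games to decentralized Markov games. CCE and Markov CE can be learned from polynomially many episodes, while NFCE requires $2^{\Omega(\sqrt N)}$ of them, whatever the form of the output. A few fresh public random bits per step are enough to remove this gap.

Three questions remain open. First, the known upper bound scales as $A^N$, so the right exponent lies between $\sqrt N$ and $N\log A$. Second, our games have polynomially many actions and inverse-polynomial accuracy. We have not optimized these polynomials, and we do not know whether the bound holds with binary actions or with $\epsilon$ proportional to $H$. Third, our proof uses the fact that an agent privately observes its own rewards. The complexity of unrestricted NFCE is not settled when the recommended policies may use all past joint actions, or when the agents observe no rewards during the episode.

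\end{document}
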